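# Dynamic Pricing with Unknown Regular Demand: The Minimax Regret for Every Number of Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with a fixed stock and a finite season faces Poisson demand whose dependence on price is unknown. For a market of size $n$, Besbes and Zeevi (2009) showed that experimenting and then revising the price once gives regret $O((\log n)^{1/2}n^{-1/4})$, and that no policy improves on $n^{-1/2}$. Later work reached $n^{-1/2}$ by assuming smooth, strongly concave revenue and placing no limit on how often the seller reacts to sales. We determine the entire tradeoff between reactions and regret, without these extra assumptions. If the price schedule may be revised at most $k$ times, the minimax regret is of exact order

$$n^{-\alpha_k},\qquad \alpha_k=\frac{3^k-2^k}{2\cdot 3^k-2^k}=\frac14,\ \frac5{14},\ \frac{19}{46},\ \dots$$

There are no logarithmic factors, and the constants depend on neither $n$ nor $k$. In particular, $\log_{3/2}\log n+O(1)$ revisions are necessary and sufficient for the optimal regret $O(n^{-1/2})$. The upper bound needs no Lipschitz condition. The lower bound holds in the original Lipschitz class, under a nondegeneracy condition that allows both scarce and ample stock, even if revisions occur at arbitrary stopping times.

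**Keywords:** Revenue management, pricing, learning, limited adaptivity, minimax regret, regular demand.

## 1 Introduction

A firm that does not know its demand curve must learn it from the sales it is trying to optimize. Besbes and Zeevi (2009), henceforth BZ, posed this problem in the single product model of Gallego and van Ryzin (1994). Their main nonparametric result places the minimax regret, that is, the smallest worst-case fraction of revenue lost, between the orders $n^{-1/2}$ and $(\log n)^{1/2}n^{-1/4}$. The upper bound comes from a policy that follows a predetermined schedule of test prices, examines the data once, and commits.

Wang, Deng and Ye (2014) and Lei, Jasin and Sinha (2014) obtained faster rates by changing two things at once. They restricted attention to smooth, strongly concave revenue, and they let the seller return to the data repeatedly. Three questions remain about the original model. Is $n^{-1/4}$ the true cost of examining the data only once? What does each further examination buy? How many are needed to do as well as a seller who reacts continuously? These questions matter when a price schedule is easy to execute but costly to re-estimate and approve.

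We call each data-dependent replacement of the schedule a *revision*. Our contributions are as follows.

i.) For every $k\ge1$ we give a policy with at most $k$ revisions and regret $O(n^{-\alpha_k})$ (Proposition 1). It covers bounded regular demand with kinks, flat revenue or arbitrarily steep drops. For $k=1$ it removes both the logarithm and the two Lipschitz conditions from the theorem of BZ. For $k\ge2$ it also improves the exponent.

ii.) We prove a matching lower bound within the class of BZ (Proposition 2). The seller may watch sales continuously and choose when to revise.

iii.) The two bounds match uniformly in $k$ (Theorem 1). Hence the unrestricted minimax regret is of order exactly $n^{-1/2}$, and the number of revisions required to attain it is determined up to an additive constant (Corollary 1).

iv.) The policy also improves the regret rates that BZ obtain for parametric demand, without using the parametric form (Section 5).

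**The remainder of the paper.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 contains the policy and the bounds, and Section 5 draws consequences. Appendix A proves the main results from five lemmas, which are proved in Appendix B.

## 2 Related Literature

**Parametric approaches.** Under identifiability conditions, BZ obtain regret $O((\log n)^{1/2}n^{-1/3})$ with one revision. When a single parameter is unknown, they obtain $O((\log\log n)(\log n)^{1/2}n^{-1/2})$ with about $\log_2\log n$ revisions. Broder and Rusmevichientong (2012) establish square-root regret for parametric models without inventory.

**Nonparametric approaches.** The closest work is Wang, Deng and Ye (2014). They assume in addition that the second derivative of revenue lies between two negative constants, and prove regret $O((\log n)^{4.5}n^{-1/2})$. We take from them the use of shrinking price intervals. The cube-root balance behind our exponents also appears in their search for the inventory-clearing price. Lei, Jasin and Sinha (2014) remove the logarithms, again under smoothness and curvature conditions.

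For regular demand with limited supply, Babaioff et al. (2015) bound the revenue loss by the power $2/3$ of the stock, up to logarithms. The capped revenue function that we maximize is theirs. Without inventory, Singla and Wang (2024) obtain square-root regret for regular demand up to a logarithm, and Paes Leme et al. (2023) determine the corresponding query complexity up to logarithms. Simchi-Levi, Xu and Zhao (2019) limit the number of switches among finitely many price vectors under resource constraints. To our knowledge, no earlier work gives matching bounds for the model of BZ at any fixed number of revisions.

**Related work in other disciplines.** Limited feedback is studied for finitely many arms by Perchet et al. (2016) and Gao et al. (2019), for Lipschitz rewards by Feng, Huang and Wang (2022), and for rewards with two-sided power growth by Liu, Shu and Wang (2024). Our lower bound follows this literature in singling out the first stage that exceeds a time budget. The last three papers lose a factor of the squared number of batches when batch sizes are adaptive. Our nested construction avoids such a loss.

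For fully adaptive noisy convex optimization, see Agarwal et al. (2013), and Carpentier et al. (2026), who remove the logarithms from the final optimization error in one dimension. Multistage acceleration of cube-root estimators is studied by Mallik, Banerjee and Michailidis (2014). We borrow two statistical ideas: testing monotonicity at all scales (Dümbgen and Spokoiny 2001), and reconciling procedures run at different confidence levels (Lepskii 1991, Devroye et al. 2016).

## 3 Problem Formulation

**Model primitives.** The season is $[0,T]$. Prices lie in $[\underline p,\overline p]\cup\{p_\infty\}$, where $0<\underline p<\overline p<\infty$ and $p_\infty$ shuts off demand. In a market of size $n\ge1$, the initial stock is $nx$ with $x>0$. The sales process $N$ has intensity $n\lambda(p(t))$, where the demand function $\lambda$ is unknown and $\lambda(p_\infty)=0$. The seller knows an upper bound $M$ on $\lambda$ and a lower bound $m>0$ on $\max_p p\lambda(p)$.

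A policy $\pi$ chooses a right-continuous price path with left limits, using past sales and possibly an independent random seed. We write $(\mathcal F_t)$ for this information. The policy is *admissible* if $N(T)\le nx$ almost surely. Its expected revenue is $J_n^\pi(\lambda)=\mathbb E\int_0^T p(t-)\,dN(t)$.

**The benchmark and the regret.** As in BZ, let

$$J^D(\lambda)=\sup\Big\{\int_0^T p(t)\lambda(p(t))\,dt:\ \int_0^T\lambda(p(t))\,dt\le x\Big\},\qquad \mathcal R_n^\pi(\lambda)=1-\frac{J_n^\pi(\lambda)}{nJ^D(\lambda)} .$$

The supremum is over deterministic price paths, and $p_\infty$ earns nothing.

**Definition 1 (Revisions).** *An admissible policy makes at most $k$ revisions if there are stopping times $0=\sigma_0\le\sigma_1\le\dots\le\sigma_k\le\sigma_{k+1}=T$ and price paths $P_1,\dots,P_{k+1}$ with two properties. The entire path $P_j$ is $\mathcal F_{\sigma_{j-1}}$-measurable. During stage $j$, which is the interval $[\sigma_{j-1},\sigma_j)$, the policy posts $P_j(t)$ while a unit of stock remains, and $p_\infty$ otherwise.*

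Revisions count reactions to data. A scheduled price change is not a revision, nor is the shutoff at stockout. Algorithms 1 and 2 of BZ make one revision.

For a class $\mathcal C$ of demand functions, put

$$\mathcal R^*_{n,k}(\mathcal C)=\inf_\pi\ \sup_{\lambda\in\mathcal C}\mathcal R_n^\pi(\lambda),$$

where $\pi$ ranges over policies with at most $k$ revisions. The value $k=\infty$ stands for all admissible policies.

## 4 Main Results

### 4.1 A pricing algorithm with $k$ revisions

The policy searches for a maximizer of the *capped revenue rate*

$$V(p)=p\min\{\lambda(p),x/T\}.$$

It uses the constants

$$B=M\overline p,\qquad v_0=m\min\Big\{1,\frac{x}{MT}\Big\},\qquad \theta=\frac{\underline p}{2\overline p},\qquad \Gamma=\frac{B}{\theta^2v_0}.$$

We work with *nominal* prices in $I_0=[\underline p/2,\overline p]$. A nominal price $q$ is implemented by posting $\max\{q,\underline p\}$. Accordingly, we set $\lambda(q)=\lambda(\underline p)$ for $q<\underline p$, which defines $V$ on all of $I_0$.

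A *sweep* of an interval $I\subseteq I_0$ raises the nominal price at constant speed from the left end of $I$ to the right end, over a duration $\Delta$. Let $q(y)$ be the nominal price when a fraction $y\in[0,1]$ of the sweep has elapsed. For $0\le u\le v\le1$, define

$$\hat R(u,v)=\frac1{n\Delta}\sum_{\text{sales at }y\in(u,v]}q(y),\qquad \hat S(u,v)=\inf_{u\le c\le v}\Big\{\frac xT\int_u^c q(y)\,dy+\hat R(c,v)\Big\}. \tag{1}$$

The second quantity estimates $S(u,v)=\int_u^vV(q(y))\,dy$. The following subroutine uses it to shorten an interval.

---

**Algorithm 1: Shrink$(I,\Delta,\eta,w)$**

**Step 1. Experimentation.** Sweep $I$ twice, each time for a duration $\Delta$. Compute $\hat S$ from the first sweep and $\hat S'$ from the second.

**Step 2. Testing.** Call $z\in[0,1]$ *plausible* if each inequality below holds for all $h>0$ that keep its arguments in $[0,1]$:

$$\hat S(z+h,z+2h)-\hat S(z,z+h)\le2\eta(w+2h), \tag{2}$$

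$$\hat S(z-2h,z-h)-\hat S(z-h,z)\le2\eta(w+2h), \tag{3}$$

$$\hat S(z-h,z)\ge\theta v_0h-\eta(w+2h). \tag{4}$$

Let $z_-$ and $z_+$ be the infimum and supremum of the plausible points. If there are none, put $z_-=0$ and $z_+=1$.

**Step 3. Padding.** Set

$$U=\begin{cases}[z_-,z_+]&\text{if }z_+-z_-\ge w,\\ [z_+-w,z_+]&\text{if }z_+-z_-<w\text{ and }z_+\ge\theta,\\ [z_-,z_-+w]&\text{otherwise.}\end{cases}$$

**Step 4. Output.** Return the interval $I'=q(U)$ and the score $\hat V=\hat S'(\min U,\max U)/|U|$.

---

For each number of sales, $z_\pm$ are semialgebraic functions of the sale times and the endpoints of $I$, so they are measurable.

For $n\ge3$, let

$$\rho=\tfrac23,\qquad k_n=\lceil\log_{3/2}\log n\rceil,\qquad \kappa=\lceil\log_{4/3}\log n\rceil .$$

Given a number $k\ge1$ of revisions, put

$$H=n^{1/(2-\rho^k)},\qquad e_j=H^{\rho^j-1}\quad(0\le j\le k).$$

The sequence $(e_j)$ decreases from $e_0=1$ and satisfies

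$$e_j^3=e_{j-1}^2/H,\qquad e_k=H/n=n^{-\alpha_k}. \tag{5}$$

The policy maintains $\kappa$ intervals, which we call *tracks*. With $A=\max\{B,\ 6144\,\overline p\,(\Gamma^3M/T)^{1/2}\}$, the parameters of track $i$ in stage $j$ are

$$\epsilon_{ij}=A\,2^{i+k-j}e_j,\qquad \Delta_{ij}=\frac T2\,3^{-(i+k-j)}\frac{e_k}{e_{j-1}},\qquad \eta_{ij}=\frac{\epsilon_{ij}}{192\,\Gamma},\qquad w_j=\frac{e_j}{128\,\Gamma e_{j-1}} . \tag{6}$$

---

**Algorithm 2: $\pi(n,k)$**

**Step 1. Initialization.** Set $I_{i0}=I_0$ for $i=1,\dots,\kappa$.

**Step 2. Learning.** For $j=1,\dots,k$:

(a) For $i=1,\dots,\kappa$ in turn, run Shrink$(I_{i,j-1},\Delta_{ij},\eta_{ij},w_j)$. Call the output $(I'_{ij},\hat V_{ij})$.

(b) *Accept* track $i$ if $\hat V_{ij}\ge\hat V_{sj}-3\epsilon_{sj}$ for every $s>i$. In particular, track $\kappa$ is always accepted.

(c) For each $i$, set $I_{ij}=I'_{sj}$, where $s$ is the smallest accepted index with $s\ge i$.

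**Step 3. Pricing.** Use the midpoint of $I_{1k}$ as the nominal price until time $T$.

At any point, if less than one unit of stock remains, switch permanently to $p_\infty$.

---

Learning takes time $2\sum_{i,j}\Delta_{ij}\le3T/4$. All sweeps of a stage are determined when the stage begins. The policy is therefore admissible and makes $k$ revisions, at deterministic times.

**Intuition and key ideas.** Suppose prices in the current interval lose $\epsilon$ on average, and a sweep meets about $\nu$ customers. Retaining a fraction $w$ of the interval leaves an approximation error $w\epsilon$ and a statistical error $(\nu w)^{-1/2}$. Balancing them gives a new loss $(\epsilon/\nu)^{1/3}$. If each stage may cost $H=\nu\epsilon$, this is the recursion (5).

Two devices make the calculation valid. First, we control the *average* loss on an interval. Without Lipschitz continuity the largest loss may stay of order one, but a sweep pays only the average. Padding on a side where revenue must vary slowly dilutes any steep portion that remains.

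Second, discarding the optimal price is expensive, and making this event rare enough on a single track would cost a logarithm. Our low tracks are precise but may fail, while the high tracks are coarse, reliable and given little time. Steps 2(b) and 2(c) repair a failed track using a higher one. The weights 2 and 3 in (6) make costs decay like $(2/3)^{i+k-j}$ while confidence exponents grow like $(4/3)^{i+k-j}$.

### 4.2 The classes of demand functions

The upper bound holds for the class $\mathcal L_0=\mathcal L_0(M,m)$ of functions that satisfy the following condition.

**Assumption 1.** *The function $\lambda:[\underline p,\overline p]\to[0,M]$ is continuous and nonincreasing, $1/\lambda$ is convex (with $1/0=\infty$), and $\max_p p\lambda(p)\ge m$.*

The class $\mathcal L=\mathcal L(M,\underline K,\overline K,m)$ of BZ consists of the decreasing functions that obey the same bounds $M$ and $m$ and have an inverse $\gamma$ such that:

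- $r(l)=l\gamma(l)$ is concave (*regularity*);
- $\lambda$ is $\overline K$-Lipschitz and $\gamma$ is $\underline K^{-1}$-Lipschitz.

If $r$ is concave, then $\gamma(1/y)=y\,r(1/y)$ is concave and increasing in $y$, so its inverse $1/\lambda$ is convex. Hence $\mathcal L\subseteq\mathcal L_0$. This description of regularity is classical; see Ewerhart (2013).

A lower bound must exclude trivial cases. For example, if every demand function exhausts the stock at the price $\overline p$, there is nothing to learn.

**Assumption 2.** *The class $\mathcal L$ contains a linear function $\lambda^\circ(p)=\beta_0-\beta_1p$ with $\underline K<\beta_1<\overline K$ and $\max_p p\lambda^\circ(p)>m$, whose optimal sales rate $l_0=\min\{x/T,\beta_0/2\}$ satisfies $\lambda^\circ(\overline p)<l_0<\lambda^\circ(\underline p)$.*

The inventory constraint may be binding or slack. For instance, take the example in Section 7 of BZ, with $\lambda^\circ(p)=10-2p$ on $[0.1,4.5]$ and $T=1$. Assumption 2 then holds for every $x>1$, provided $M\ge9.8$, $\underline K<2<\overline K$ and $m<12.5$.

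### 4.3 Performance analysis

**Proposition 1.** *There is a constant $C$, depending only on $M,m,\underline p,\overline p,x,T$, such that for all $n\ge3$ and $k\ge1$ the policy $\pi=\pi(n,\min\{k,k_n\})$ satisfies*

$$\sup_{\lambda\in\mathcal L_0}\mathcal R_n^\pi(\lambda)\le C\,n^{-\alpha_k}.$$

No choice of schedules or revision times improves this order.

**Proposition 2.** *Let Assumption 2 hold. There is a constant $c>0$ such that for all $n\ge1$ and $k\ge1$,*

$$\mathcal R^*_{n,k}(\mathcal L)\ge c\,n^{-\alpha_k}\qquad\text{and}\qquad \mathcal R^*_{n,\infty}(\mathcal L)\ge c\,n^{-1/2}.$$

Since regret never exceeds one, the values $n<3$ can be absorbed in $C$. Writing $\alpha_\infty=1/2$, we obtain our main result.

**Theorem 1.** *Let Assumption 2 hold. There are constants $0<c\le C<\infty$ such that for all $n\ge1$ and all $k\in\{1,2,\dots,\infty\}$,*

$$c\,n^{-\alpha_k}\ \le\ \mathcal R^*_{n,k}(\mathcal L)\ \le\ \mathcal R^*_{n,k}(\mathcal L_0)\ \le\ C\,n^{-\alpha_k}.$$

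The upper bound for $k=\infty$ follows by letting $k\to\infty$ in Proposition 1. Because the constants are uniform, $k$ may also depend on $n$. The identity

$$n^{-\alpha_k}=n^{-1/2}\exp\Big\{\frac{\rho^k\log n}{4-2\rho^k}\Big\} \tag{7}$$

then gives the following threshold.

**Corollary 1.** *Under Assumption 2, a sequence $k(n)\ge1$ permits regret $O(n^{-1/2})$ on $\mathcal L$, or on $\mathcal L_0$, if and only if $k(n)-\log_{3/2}\log n$ is bounded below.*

On the class of BZ, a finite menu of prices can replace the continuous sweeps.

**Corollary 2.** *On $\mathcal L$, the bound of Proposition 1 is attained by a policy with at most $k$ revisions that uses only $p_\infty$ and $\lceil n^{\alpha_k}\rceil$ equally spaced prices. The constant then also depends on $\overline K$.*

For $k=1$ this menu has the same order of size as the one used by BZ.

## 5 The Parametric Case and Qualitative Insights

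**The value of a revision.** The first exponents are as follows.

| Revisions $k$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| $\alpha_k$ | 0.250 | 0.357 | 0.413 | 0.445 | 0.465 | 0.500 |

Each further revision removes at least a third of the remaining distance to $1/2$. The exponent $1/4$ of BZ is the exact cost of separating learning from pricing. These statements concern rates: we have not optimized the constants, which are large.

**The value of a parametric model.** Every parametric family considered by BZ is a subset of $\mathcal L$, so Proposition 1 applies to it without any identifiability condition. Two revisions give $O(n^{-5/14})$, which is smaller than their general parametric bound. With $k_n$ revisions we get $O(n^{-1/2})$ for any number of parameters. This removes the logarithms from their one-parameter bound and uses the same order of revisions.

With a single revision, however, their parametric rate $(\log n)^{1/2}n^{-1/3}$ is polynomially below our nonparametric lower bound. A correct parametric model is thus provably valuable to a seller who can react only once.

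## A Proofs of Main Results

**Preliminaries and notation.** Constants $C_1,C_2,\dots$ do not depend on $n$, on $k$, or on the particular demand function. For $\lambda\in\mathcal L_0$, extended to $I_0$ as in Section 4.1, let $\mu=\min\{\lambda,x/T\}$, so that $V(p)=p\mu(p)$. Fix a maximizer $p^*$ of $V$; it lies in $[\underline p,\overline p]$. Put

$$V^*=V(p^*),\qquad g=V^*-V,\qquad \bar g(I)=\frac1{|I|}\int_Ig(p)\,dp .$$

Note that $0\le g\le B$ and $g(\max\{q,\underline p\})\le g(q)$. Also $\theta<1/2$ and $\Gamma\ge\theta^{-2}$.

**Lemma 1.** *We have $J^D(\lambda)=TV^*$, $V^*\ge v_0$, and $V\ge\theta v_0$ on $[\underline p/2,p^*]$. If $p\in I_0$, $t\in[0,1]$ and $p'=(1-t)p+tp^*$, then*

$$V(p')-V(p)\ge t\,\frac{\mu(p')}{\mu(p^*)}\,g(p), \tag{A-1}$$

$$g(p')\le(1-t)\,\frac{\mu(p')}{\mu(p)}\,g(p)\qquad\text{whenever }\mu(p)>0. \tag{A-2}$$

*In particular, $g$ is nonincreasing to the left of $p^*$ and nondecreasing to its right.*

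The next lemma allows us to analyze learning as if stock were unlimited.

**Lemma 2.** *Let $p(t)\in[\underline p,\overline p]$ be a nonanticipating price process for the system with unlimited stock, and let $\pi$ follow it until stockout. Then*

$$nTV^*-J_n^\pi(\lambda)\le\Big(1+\frac{MT}x\Big)\,n\,\mathbb E\int_0^Tg(p(t))\,dt+\overline p\sqrt{nMT}+\overline p .$$

### A.1 Proofs of the upper bounds

Stock is unlimited throughout this subsection. For a sweep and a point $z\in[0,1]$, let $\mathcal E(z)$ be the event that

$$|\hat S(u,v)-S(u,v)|\le\eta\big(w+\max\{|u-z|,|v-z|\}\big)\qquad\text{for all }0\le u\le v\le1 .$$

**Lemma 3.** *Consider a sweep of a fixed interval. Let $0<\eta\le2B$, $w>0$ and $L=n\Delta\eta^2w/(4M\overline p^2)$. For fixed $z$, we have $\mathbb P(\mathcal E(z)^c)\le4\exp(-L)$. For fixed $u,v$ with $v-u\ge w$, the error $\xi=(\hat S(u,v)-S(u,v))/(v-u)$ satisfies*

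$$\mathbb P(|\xi|>2\eta)\le4\exp(-L),\qquad \mathbb E\xi^2\le\eta^2/L .$$

**Lemma 4.** *Suppose that $p^*=q(z^*)\in I$, $\bar g(I)\le\epsilon$ and $w\le\theta/4$. Suppose also that $I=I_0$ or $\epsilon\le v_0/8$. If $\mathcal E(z^*)$ holds for the first sweep, then the output of Algorithm 1 satisfies*

$$p^*\in I',\qquad \bar g(I')\le96\,\Gamma\eta+32\,\Gamma w\epsilon .$$

**Proof of Proposition 1.** We first bound the probability that a track fails. We then control the loss of every track, whether or not it has failed, and sum over the season.

By (7), $n^{-1/2}\le n^{-\alpha_k}\le\exp(1/2)\,n^{-1/2}$ for $k\ge k_n$. We may therefore assume $k\le k_n$. Since $H\ge n^{1/2}$, we have $e_j\le H^{-1/3}\le n^{-1/6}$ for $j\ge1$. Thus, for $n$ above a threshold that does not depend on $k$,

$$\epsilon_{ij}\le A\,2^{\kappa+k_n}n^{-1/6}\le v_0/8\qquad(1\le i\le\kappa,\ 1\le j\le k). \tag{A-3}$$

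Smaller $n$ are covered by enlarging $C$. We have $\eta_{ij}\le2B$ by (A-3), and $w_j\le1/(128\Gamma)\le\theta/4$.

**Step 1. Failure probabilities.** By (5) and (6), the exponent in Lemma 3 for track $i$ in stage $j$ is

$$L_{ij}=\frac{TA^2}{6144^2\,\Gamma^3M\overline p^2}\Big(\frac43\Big)^{i+k-j}\frac{He_j^3}{e_{j-1}^2}\ \ge\ \Big(\frac43\Big)^{i+k-j}.$$

Let $\xi_{ij}=\hat V_{ij}-(V^*-\bar g(I'_{ij}))$ be the error of the score. Say that track $i$ *fails* in stage $j$ if either of the following occurs:

- $p^*\in I_{i,j-1}$ and $\mathcal E(z^*)$ fails for its first sweep;
- $|\xi_{ij}|>\epsilon_{ij}$.

Apply Lemma 3 to each sweep conditionally on its past. For the first sweep this fixes $z^*$, and for the second it fixes $U$. The failure probability is then at most $8\exp(-L_{ij})$, and $\mathbb E\xi_{ij}^2\le\epsilon_{ij}^2$.

Let $\iota$ be one plus the largest index of a track that ever fails, with $\iota=1$ if none does. Since $(4/3)^{i+u}\ge(4/3)^i+u/3$ for integers $u\ge0$, a union bound gives

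$$\mathbb P(\iota>i)\le8\sum_{s\ge i}\sum_{u\ge0}\exp\{-(4/3)^{s+u}\}\le C_1\exp\{-(4/3)^i\}. \tag{A-4}$$

**Step 2. Tracks above all failures.** We show by induction on $j$ that, for $\iota\le i\le\kappa$,

$$p^*\in I_{ij},\qquad \bar g(I_{ij})\le\epsilon_{ij}, \tag{A-5}$$

and that these tracks are accepted in every stage. For $j=0$, (A-5) holds because $\epsilon_{i0}\ge B$.

Suppose it holds for $j-1$. Lemma 4 applies, since $I_{i0}=I_0$ when $j=1$, and (A-3) is available when $j\ge2$. It gives $p^*\in I'_{ij}$ and

$$\bar g(I'_{ij})\le96\,\Gamma\eta_{ij}+32\,\Gamma w_j\epsilon_{i,j-1}=\epsilon_{ij}.$$

Consequently,

$$V^*-2\epsilon_{ij}\le\hat V_{ij}\le V^*+\epsilon_{ij}\qquad(\iota\le i\le\kappa). \tag{A-6}$$

As $\epsilon_{ij}$ increases with $i$, (A-6) shows that all these tracks are accepted. Hence $I_{ij}=I'_{ij}$, which completes the induction.

**Step 3. The remaining tracks.** Let $j\ge1$ and $i<\iota\le\kappa$. Track $\iota$ is accepted, so $I_{ij}=I'_{sj}$ for an accepted $s\le\iota$. If $s=\iota$, then (A-5) applies. If $s<\iota$, then acceptance and (A-6) give

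$$\hat V_{sj}\ge\hat V_{\iota j}-3\epsilon_{\iota j}\ge V^*-5\epsilon_{\iota j},$$

so $\bar g(I'_{sj})\le5\epsilon_{\iota j}+|\xi_{sj}|$. Thus for every $i$ and every outcome,

$$\bar g(I_{ij})\le\epsilon_{ij}+5A\,2^{\iota+k-j}e_j+\sum_{s=1}^\kappa|\xi_{sj}|\,\mathbf 1\{\iota>s\}+B\,\mathbf 1\{\iota>\kappa\}.$$

By (A-4), $\mathbb E2^\iota$ is bounded and $\mathbb P(\iota>\kappa)\le C_1/n\le C_1e_j$. By the Cauchy–Schwarz inequality, the sum has expectation at most

$$\sum_s\epsilon_{sj}\,\mathbb P(\iota>s)^{1/2}\le C_2\,2^{k-j}e_j .$$

Including the trivial case $j=0$, we conclude that

$$\mathbb E\,\bar g(I_{ij})\le C_3\,2^{i+k-j}e_j\qquad(1\le i\le\kappa,\ 0\le j\le k). \tag{A-7}$$

**Step 4. Total loss.** A sweep of $I$ contributes at most $\Delta\bar g(I)$ to $\int g(p(t))\,dt$. At the midpoint of any interval $I$, the value of $g$ is at most $2\bar g(I)$, because $g$ is at least that value on one whole half of $I$. Hence (6) and (A-7) give

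$$\begin{aligned}\mathbb E\int_0^Tg(p(t))\,dt&\le\sum_{i,j}2\Delta_{ij}\,\mathbb E\bar g(I_{i,j-1})+2T\,\mathbb E\bar g(I_{1k})\\&\le2C_3Te_k\sum_{i,j}(2/3)^{i+k-j}+4C_3Te_k\ \le\ 16\,C_3Te_k .\end{aligned}$$

Apply Lemma 2 and divide by $nJ^D(\lambda)=nTV^*\ge nTv_0$. Since $e_k=n^{-\alpha_k}\ge n^{-1/2}$, the result follows. ∎

**Proof of Corollary 2.** Again assume $k\le k_n$; a finer grid only reduces the errors below. Divide $[\underline p,\overline p]$ into $\lceil n^{\alpha_k}\rceil$ equal cells. Round each posted price down to the left end of its cell, and keep the nominal prices in (1).

Rounding changes the mean of $\hat R(u,v)$ by at most $\overline p\,\overline K(\overline p-\underline p)e_k(v-u)$. Enlarge $A$ so that this is at most $\eta_{ij}(v-u)/4$ and so that $L_{ij}\ge4(4/3)^{i+k-j}$.

The bounds on the centered process in the proof of Lemma 3 use only that the demand rate is deterministic and at most $M$. Apply them with $\eta_{ij}/2$ and add the bias, noting that $v-u\le2\max\{|u-z|,|v-z|\}$. This gives the same bounds $8\exp\{-(4/3)^{i+k-j}\}$ on the failure probability and $\epsilon_{ij}^2$ on $\mathbb E\xi_{ij}^2$ as were used in Step 1.

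Steps 2 and 3 are unchanged. In Step 4, rounding adds $O(e_k)$, because $V$ is $(M+\overline p\,\overline K)$-Lipschitz. ∎

### A.2 Proof of the lower bounds

We perturb $\lambda^\circ$ so that the optimal sales rate remains $l_0$, while the price that produces it becomes uncertain. With $y=l-l_0$, the revenue function of $\lambda^\circ$ is

$$r^\circ(l)=\frac{l(\beta_0-l)}{\beta_1}=r^\circ(l_0)+\nu y-\frac{y^2}{\beta_1},\qquad \nu=\frac{\beta_0-2l_0}{\beta_1}.$$

Here $\nu\ge0$ and $\nu(x/T-l_0)=0$.

Fix $d\in(0,l_0/2)$ and put $c_0=d/\beta_1$. A *profile* is a nondecreasing step function $a:(0,d]\to[0,2c_0]$. Define $r_a=r^\circ$ for $|y|\ge d$, and

$$r_a(l)=r^\circ(l_0)+\nu y-\frac{d^2}{\beta_1}+\int_{|y|}^d a(u)\,du\qquad\text{for }|y|\le d. \tag{A-8}$$

Let $\gamma_a(l)=r_a(l)/l$, extended continuously to $l=0$.

**Lemma 5.** *If $d$ is small enough, the following statements hold for all profiles $a,a'$.*

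*(i) The function $\gamma_a$ is the inverse of a demand function $\lambda_a\in\mathcal L$.*

*(ii) If $a\ge c_0$, then every admissible policy satisfies*

$$\mathcal R_n^\pi(\lambda_a)\ge\frac{c_0}{BT}\,\mathbb E\int_0^T|\lambda_a(p(t))-l_0|\,dt .$$

*(iii) If $0\le b\le d$ and $a=a'$ on $(b,d]$, then at each price the values of $\lambda_a$ and $\lambda_{a'}$ either coincide or both lie in $[l_0-b,l_0+b]$.*

Fix such a $d$. By (iii) with $b=d$, two of these demand functions can differ only where both are at least $l_0/2$.

We use the likelihood ratio formula for point processes (Brémaud 1981, Chapter VI) in the following form. Suppose $\mathbb Q$ and $\mathbb P$ agree at time zero and give $N$ bounded predictable intensities $n\lambda'_t$ and $n\lambda_t$. Suppose $\lambda'_t$ and $\lambda_t$ differ only when both are at least $l_0/2$. The relative entropy of the laws up to a stopping time $\zeta\le T$ is then

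$$\mathrm{KL}=n\,\mathbb E_{\mathbb Q}\int_0^\zeta\Big(\lambda'_t\log\frac{\lambda'_t}{\lambda_t}-\lambda'_t+\lambda_t\Big)dt\ \le\ \frac{2n}{l_0}\,\mathbb E_{\mathbb Q}\int_0^\zeta(\lambda'_t-\lambda_t)^2\,dt . \tag{A-9}$$

If $\mathrm{KL}\le1/8$, Pinsker's inequality bounds the total variation distance by $1/4$.

**Proof of Proposition 2.** Step 1 treats all admissible policies. Steps 2–5 treat policies with $k$ revisions, using a random profile with one scale for each stage.

**Step 1. The bound $n^{-1/2}$.** Take the constant profiles $a\equiv c_0$ and $a'\equiv c_0(1+h)$, where $h=h_0n^{-1/2}$ and $0<h_0\le1$. Put $\delta=c_0hd/l_0$. By (A-8),

$$\gamma_{a'}(l_0)-\gamma_a(l_0)=\delta,\qquad \sup|\gamma_{a'}-\gamma_a|\le2\delta .$$

The second relation gives $\sup|\lambda_{a'}-\lambda_a|\le2\overline K\delta$. By (A-9), a small constant $h_0$ makes the total variation distance between the two laws $\mathbb P_a$ and $\mathbb P_{a'}$ at most $1/4$.

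The first relation gives

$$|\lambda_a(p)-l_0|+|\lambda_{a'}(p)-l_0|\ge\underline K\delta$$

for every $p\in[\underline p,\overline p]$. This also holds at $p_\infty$, since $\underline Kc_0<d<l_0$. Write $X_a=\int_0^T|\lambda_a(p(t))-l_0|\,dt$. Then $X_a+X_{a'}\ge T\underline K\delta$ on every path, and therefore

$$\mathbb P_a(X_a\ge T\underline K\delta/2)+\mathbb P_{a'}(X_{a'}\ge T\underline K\delta/2)\ge3/4 .$$

Lemma 5(ii) now yields $\mathcal R^*_{n,\infty}(\mathcal L)\ge c\,n^{-1/2}$.

Put

$$K_1=\frac{8l_0}{c_0\underline K}>1,\qquad D=\rho^k\log n,\qquad D_0=4\log(1024K_1).$$

If $D<D_0$, then (7) gives $n^{-\alpha_k}\le\exp(D_0/2)\,n^{-1/2}$, and the bound just proved suffices. From now on assume $D\ge D_0$, and fix a policy with at most $k$ revisions.

**Step 2. Scales and time budgets.** Let $e_j$ be as in (5). Put $\omega_j=2^{j-k-1}$ for $1\le j\le k+1$, and define

$$d_j=d\,\omega_{j+1}^4e_j\quad(0\le j\le k),\qquad d_{k+1}=0 .$$

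For $1\le j\le k+1$, let

$$b_j=\frac{\omega_j^2d_{j-1}}{16K_1},\qquad \tau_j=\frac{\tau\,d_k}{\omega_j^2d_{j-1}},\qquad\text{where }\ \tau=\min\Big\{\frac T2,\ \frac{l_0}{2^{18}K_1d^2}\Big\}.$$

For $1\le j\le k$, the inequalities $H\ge n^{1/2}$ and $(3/2)^{k-j}\ge1+(k-j)/2$ give

$$\frac{d_j}{d_{j-1}}=16H^{-\rho^j/2}\le16\exp\Big\{-\frac D4-\frac{(k-j)D}8\Big\}\le\frac{\omega_j^2}{16K_1}.$$

Hence

$$d_j\le b_j\le d_{j-1}/16\qquad(1\le j\le k+1). \tag{A-10}$$

It follows that $\tau_j/\tau_{j+1}=4d_j/d_{j-1}\le1/4$. As $\tau_{k+1}=\tau$, we have $\sum_j\tau_j\le T$.

Some stage $j$ must therefore last at least $\tau_j$. Let $\zeta=\sigma_{j-1}+\tau_j$ for the first such $j$. This is a stopping time, and before it each stage $i$ occupies at most $\tau_i$ time units.

**Step 3. A random profile and an auxiliary law.** Draw independent variables $a_1,\dots,a_{k+1}$, with $a_j$ uniform on

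$$\big[c_0(2-\omega_j),\ c_0(2-\omega_j/2)\big].$$

Then $2c_0\ge a_1\ge\dots\ge a_{k+1}\ge c_0$. Let the profile $a$ equal $a_j$ on $(d_j,d_{j-1}]$ and $2c_0$ on $(d_0,d]$. Let $\lambda_j$ be the demand function of the truncated profile $a\mathbf 1_{(d_j,d]}$. It depends only on $a_1,\dots,a_j$, and $\lambda_{k+1}=\lambda_a$.

We compare two joint laws of the profile, the seed and the sales:

- Under $\mathbb P$, demand is $\lambda_a$ throughout the season.
- Under $\mathbb Q$, demand is $\lambda_j$ on $(\sigma_{j-1},\sigma_j]$.

In (A-9), we regard the profile as part of the time-zero state, although the policy does not observe it.

Under $\mathbb Q$, the intensity up to $\sigma_{j-1}$ involves only $a_1,\dots,a_{j-1}$. Hence $a_j$ is independent of $(a_1,\dots,a_{j-1},\sigma_{j-1},P_j)$. Condition on these variables. By (A-8), the price $p_j$ that solves $\lambda_j(p_j)=l_0$ equals a constant plus $a_j(d_{j-1}-d_j)/l_0$. It is thus uniform on an interval of length at least $c_0\omega_jd_{j-1}/(4l_0)$.

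For $p\in[\underline p,\overline p]$ we have $|\lambda_j(p)-l_0|\ge\underline K|p-p_j|$. So for $0<b\le d$, the conditional probability that $|\lambda_j(p)-l_0|\le b$ is at most $K_1b/(\omega_jd_{j-1})$. At $p_\infty$ this probability is zero.

Extend $P_j$ by $p_\infty$ beyond $T$, and let $O_j(b)$ be the Lebesgue measure of

$$\{t\in[\sigma_{j-1},\sigma_{j-1}+\tau_j]:\ |\lambda_j(P_j(t))-l_0|\le b\}.$$

This quantity refers to the planned path, whether or not the policy follows it to the end. By Fubini's theorem,

$$\mathbb E_{\mathbb Q}\,O_j(b)\le\frac{K_1b\,\tau_j}{\omega_jd_{j-1}} . \tag{A-11}$$

**Step 4. The loss is large under $\mathbb Q$.** By (A-11) and Markov's inequality, $\mathbb Q(O_j(b_j)>\tau_j/2)\le\omega_j/8$. Since $\sum_j\omega_j\le2$, with probability at least $3/4$ we have $O_j(b_j)\le\tau_j/2$ for all $j$.

On this event, consider the stage $j$ that defines $\zeta$. For at least $\tau_j/2$ time units of this stage before $\zeta$,

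$$|\lambda_j(P_j(t))-l_0|>b_j\ge d_j .$$

At these times, Lemma 5(iii) gives $\lambda_a(P_j(t))=\lambda_j(P_j(t))$. If stock has run out, the actual deviation from $l_0$ is $l_0>b_j$. In either case $|\lambda_a(p(t))-l_0|>b_j$. The product $b_j\tau_j=\tau d\,e_k/(16K_1)$ does not depend on $j$, so

$$\mathbb Q\Big(\int_0^\zeta|\lambda_a(p(t))-l_0|\,dt\ge\frac{\tau d\,e_k}{32K_1}\Big)\ge\frac34 . \tag{A-12}$$

**Step 5. Transfer to $\mathbb P$.** The two laws have the same intensity in stage $k+1$ and after stockout. In a stage $j\le k$, Lemma 5(iii) shows that the demand rates differ only when $|\lambda_j(P_j(t))-l_0|\le d_j$, and then by at most $2d_j$. By (A-9) and (A-11), the relative entropy up to $\zeta$ satisfies

$$\mathrm{KL}\le\frac{8n}{l_0}\sum_{j=1}^kd_j^2\,\mathbb E_{\mathbb Q}O_j(d_j)\le\frac{8K_1\tau\,nd_k}{l_0}\sum_{j=1}^k\frac{d_j^3}{\omega_j^3d_{j-1}^2}.$$

From (5), $nd_k=dH$ and $d_j^3/d_{j-1}^2=2^{12}d\,\omega_j^4/H$. Therefore

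$$\mathrm{KL}\le\frac{2^{15}K_1\tau d^2}{l_0}\sum_{j=1}^k\omega_j\le\frac18 .$$

The event in (A-12) is determined by the profile and the history up to $\zeta$. Its probability under $\mathbb P$ is thus at least $1/2$. Averaging Lemma 5(ii) over the profile gives

$$\sup_{\lambda\in\mathcal L}\mathcal R_n^\pi(\lambda)\ge\frac{c_0\,\tau d}{64K_1BT}\,e_k .$$

Here $e_k=n^{-\alpha_k}$, and the constant depends on neither $n$ nor $k$. ∎

## B Proofs of Auxiliary Results

**Proof of Lemma 1.** Posting $p^*$ for a time $\min\{T,x/\lambda(p^*)\}$ shows that $J^D\ge TV^*$.

Conversely, take a feasible deterministic path with total sales $s\in(0,x]$. Let $\bar q$ be its sales-weighted mean price, so that its revenue is $s\bar q$. Jensen's inequality for $1/\lambda$, under the probability measure $\lambda(p(t))\,dt/s$, gives $1/\lambda(\bar q)\le T/s$. Hence

$$s\bar q\le\bar q\min\{x,T\lambda(\bar q)\}\le TV^* .$$

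Since $\mu\ge\lambda\min\{1,x/(MT)\}$, we have $V^*\ge v_0$. For $p\in[\underline p/2,p^*]$, monotonicity gives $V(p)\ge p\mu(p^*)=V^*p/p^*\ge\theta v_0$.

The function $1/\lambda$ is convex and nondecreasing, so its constant extension to the left is convex. Thus $1/\mu=\max\{1/\lambda,T/x\}$ is convex on $I_0$.

Suppose $\mu(p)>0$. For each $c\ge0$, the function

$$u\mapsto\frac{c}{\mu(u)}-u=\frac{c-V(u)}{\mu(u)}$$

is finite and convex between $p$ and $p^*$. With $c=V(p)$ it vanishes at $p$, and convexity gives (A-1). With $c=V^*$ it vanishes at $p^*$, and convexity gives (A-2).

If $\mu(p)=0$, then $p>p^*$, and (A-1) reads $p'\mu(p')\ge tp^*\mu(p')$, which is true. The monotonicity of $g$ on each side of $p^*$ follows from (A-1). ∎

**Proof of Lemma 2.** Couple the two systems until stockout, and let $N$ count sales with unlimited stock. The martingale integral

$$Z=\int_0^Tp(t-)\,\big[dN(t)-n\lambda(p(t))\,dt\big]$$

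satisfies $\mathbb E|Z|\le\overline p\sqrt{nMT}$.

If $N(T)\le\lfloor nx\rfloor$, the policy collects the revenue of the unlimited system. Since $p\lambda(p)\ge V(p)$, this is at least

$$nTV^*-n\int_0^Tg(p(t))\,dt-|Z| .$$

Otherwise the policy sells $\lfloor nx\rfloor$ units. Every price satisfies $p\ge(T/x)(V^*-g(p))$, and $TV^*/x\le\overline p$. The revenue is then at least

$$nTV^*-\overline p-\frac Tx\int_0^Tg(p(t-))\,dN(t).$$

In both cases the shortfall from $nTV^*$ is at most the sum of the four subtracted terms. Take expectations and use $\mathbb E\int g\,dN\le nM\,\mathbb E\int g\,dt$. ∎

**Proof of Lemma 3.** Let $W(u,v)=\hat R(u,v)-\int_u^vq(y)\lambda(q(y))\,dy$. Because $\lambda(q(y))$ is nonincreasing,

$$S(u,v)=\min_{u\le c\le v}\Big\{\frac xT\int_u^cq(y)\,dy+\int_c^vq(y)\lambda(q(y))\,dy\Big\}.$$

Comparison with (1) gives

$$|\hat S(u,v)-S(u,v)|\le\sup_{u\le c\le v}|W(c,v)| . \tag{B-1}$$

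Put $\phi=n\Delta\eta/(2M\overline p^2)$, so that $\phi\overline p/(n\Delta)\le1$. The exponential formula for Poisson processes, together with $\exp(s)-1-s\le s^2$ for $|s|\le1$, gives

$$\log\mathbb E\exp\{\pm\phi W(u,v)\}\le\frac{\phi^2M\overline p^2(v-u)}{n\Delta}=\frac{\phi\eta(v-u)}2 .$$

Increments are independent. For each sign, the processes

$$\exp\{\pm\phi W(z,z+h)-\phi\eta h/2\}\qquad\text{and}\qquad\exp\{\pm\phi W(z-h,z)-\phi\eta h/2\}$$

are therefore nonnegative supermartingales in $h$. By the maximal inequality, outside an event of probability $4\exp(-\phi\eta w/2)=4\exp(-L)$, both $|W(z,z+h)|$ and $|W(z-h,z)|$ are at most $\eta(w+h)/2$ for all feasible $h$. Each $W(c,v)$ is a sum or difference of two such increments, so (B-1) yields $\mathcal E(z)$.

For the second assertion, on $\mathcal E(u)$ we have $|\xi|\le\eta(w+v-u)/(v-u)\le2\eta$. Finally, (B-1) and Doob's inequality for $h\mapsto W(v-h,v)$ give

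$$\mathbb E\xi^2\le\frac{4M\overline p^2}{n\Delta(v-u)}\le\frac{\eta^2}L .\qquad∎$$

**Proof of Lemma 4.** Write $V(y)$, $g(y)$ and $\mu(y)$ for the values at the price $q(y)$. Since $q$ is affine and increasing, (A-1) and (A-2) hold in this coordinate, and $\int_0^1g\le\epsilon$.

**Step 1. The optimum is retained.** By Lemma 1, $V$ is nondecreasing and at least $\theta v_0$ to the left of $z^*$, and nonincreasing to its right. On $\mathcal E(z^*)$, each estimate in (2)–(4) at $z=z^*$ has error at most $\eta(w+2h)$. So $z^*$ is plausible, and $z^*\in[z_-,z_+]\subseteq U$.

**Step 2. The loss between plausible points.** Let $z\ne z^*$ be plausible. Put $h=|z-z^*|/2$ and $\chi=\eta(w+2h)$. Estimates whose arguments lie between $z$ and $z^*$ have error at most $\chi$. We claim that

$$\Big|\int_{z^*}^zg(y)\,dy\Big|\le32\,\Gamma\chi . \tag{B-2}$$

*Case 1: $z<z^*$.* By (2),

$$\int_z^{z+h}[V(y+h)-V(y)]\,dy\le4\chi .$$

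Apply (A-1) with $t=h/(z^*-y)\ge1/2$, and use $\mu(y+h)\ge\mu(z^*)$. The integrand is then at least $g(y)/2$, so $\int_z^{z+h}g\le8\chi$. Monotonicity of $g$ gives $\int_z^{z^*}g\le16\chi$.

*Case 2: $z>z^*$ and $\theta v_0h\le4\chi$.* Here $\int_{z^*}^zg\le2hB\le8\,\Gamma\chi$.

*Case 3: $z>z^*$ and $\theta v_0h>4\chi$.* By (4),

$$h\,\overline p\,\mu(z-h)\ge S(z-h,z)\ge\theta v_0h-2\chi\ge\theta v_0h/2 .$$

For $y\in[z-h,z]$, it follows that $\mu(y-h)/\mu(z^*)\ge\theta v_0/(2B)\ge1/(2\Gamma)$. Then (A-1), with $t=h/(y-z^*)\ge1/2$, gives

$$V(y-h)-V(y)\ge\frac{g(y)}{4\Gamma}.$$

By (3), the integral of the left side over $[z-h,z]$ is at most $4\chi$. Hence $\int_{z-h}^zg\le16\,\Gamma\chi$, and monotonicity of $g$ gives (B-2).

Now let plausible points approach $z_-$ and $z_+$ in (B-2). Since $|U|=\max\{w,z_+-z_-\}$, we obtain

$$\int_{z_-}^{z_+}g\le32\,\Gamma\eta\,(2w+z_+-z_-)\le96\,\Gamma\eta\,|U| . \tag{B-3}$$

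**Step 3. The loss on the padding.** In view of (B-3), it suffices to show that $g(y)\le32\,\Gamma w\epsilon$ for $y\in U\setminus[z_-,z_+]$.

Suppose the padding is on the left. Then $3\theta/4\le y\le z^*\le y+w$. Monotonicity gives $g(\theta/2)\le2\epsilon/\theta$ and $\mu(y)\le\mu(\theta/2)$. By (A-2),

$$g(y)\le\frac{z^*-y}{z^*-\theta/2}\,g(\theta/2)\le\frac{8w\epsilon}{\theta^2}\le8\,\Gamma w\epsilon .$$

Suppose the padding is on the right. Then $z^*<\theta<1/2$ and $z^*\le y\le z^*+w<3/4$. If $I$ were $I_0$, then $p^*\ge\underline p$ would force $z^*>\theta$. Hence $\epsilon\le v_0/8$.

Monotonicity gives $g(3/4)\le4\epsilon\le v_0/2$. Therefore $V(3/4)\ge v_0/2$, and $\mu(3/4)\ge v_0/(2\overline p)$. By (A-2),

$$g(y)\le\frac{y-z^*}{3/4-z^*}\cdot\frac{\mu(y)}{\mu(3/4)}\,g(3/4)\le4w\cdot\frac{2B}{v_0}\cdot4\epsilon\le32\,\Gamma w\epsilon .\qquad∎$$

**Proof of Lemma 5.** Take $d$ small enough that $[l_0-d,l_0+d]\subset(\lambda^\circ(\overline p),\lambda^\circ(\underline p))$.

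(i) The function $y\mapsto r_a(l_0+y)-\nu y$ is even and continuous. Its slope is $-a(y)$ almost everywhere on $(0,d)$, and $-2y/\beta_1\le-2c_0$ for $y>d$. These slopes are nonpositive and nonincreasing, so $r_a$ is concave.

Uniformly over profiles, we have $|r_a'-(r^\circ)'|\le2d/\beta_1$ almost everywhere and $|r_a-r^\circ|\le2d^2/\beta_1$. Both differences vanish outside $[l_0-d,l_0+d]$. Thus $\gamma_a'\to-1/\beta_1$ uniformly as $d\to0$.

By the strict inequalities in Assumption 2, a small $d$ ensures that $1/\overline K\le-\gamma_a'\le1/\underline K$ almost everywhere and that the maximal revenue rate is at least $m$. Moreover, $\gamma_a$ maps $[\lambda^\circ(\overline p),\lambda^\circ(\underline p)]$ onto $[\underline p,\overline p]$. Its inverse is therefore bounded by $M$ and belongs to $\mathcal L$.

(ii) If $a\ge c_0$, the slopes computed above give

$$r_a(l)\le r_a(l_0)+\nu(l-l_0)-c_0|l-l_0|\qquad\text{for all }l\ge0 .$$

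This includes the shutoff rate, for which $r_a(0)=0$.

Put $l_t=\lambda_a(p(t))$. Admissibility gives $\mathbb E\int_0^Tl_t\,dt\le x$, so

$$\nu\,\mathbb E\int_0^T(l_t-l_0)\,dt\le\nu(x-l_0T)=0 .$$

It follows that

$$\frac{J_n^\pi(\lambda_a)}n=\mathbb E\int_0^Tr_a(l_t)\,dt\le Tr_a(l_0)-c_0\,\mathbb E\int_0^T|l_t-l_0|\,dt .$$

Since $l_0\le x/T$, we have $Tr_a(l_0)\le J^D(\lambda_a)\le BT$. This proves (ii).

(iii) By (A-8), $\gamma_a(l)=\gamma_{a'}(l)$ whenever $|l-l_0|\ge b$. If $l=\lambda_a(p)$ is such a rate, then $\gamma_{a'}(l)=p$, and so $\lambda_{a'}(p)=l$. The same holds with $a$ and $a'$ exchanged. At $p_\infty$ both rates are zero. ∎
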